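# Learning quantum circuits of $T$-depth one from classical inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an unknown quantum circuit can be learned efficiently when it accepts only classical bit strings. For $n$-qubit circuits of $T$-depth one, previous efficient algorithms need few $T$ gates, a condition such as full $T$-rank, or inputs in superposition. We remove all three requirements. From $O(n^2\log n)$ classical inputs, our polynomial-time algorithm finds a $T$-depth one circuit that agrees with the target on the computational basis and has the fewest $T$ gates among such circuits. The method extends to all semi-Clifford gates in any fixed level of the Clifford hierarchy. It rests on a duality: every change of the input that the common Pauli stabilizers of the outputs cannot detect acts on the outputs as a Pauli operator. When arbitrary inputs are allowed, we learn $T$-depth one circuits in polynomial time from $O(n)$ queries. This is optimal, and the best previous bound was $O(n^2)$.

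## I. Introduction

Suppose that a device takes a bit string $v$ and emits the state $U|v\rangle$, where $U$ is an unknown $n$-qubit circuit. We may store its outputs and measure them jointly, but we cannot feed it a quantum state. We call one use of the device a *classical query*. Can we build a copy of it? Since the phase of each output is invisible, the goal is a circuit $\hat U$ with $\hat U|v\rangle\propto U|v\rangle$ for all $v$. We then say that $\hat U$ *agrees with $U$ on the computational basis*.

For Clifford circuits the answer is yes, by the work of Lai and Cheng [1], who build on Montanaro's algorithm for stabilizer states [2]. They also studied circuits $U=C_2(T^{\otimes k}\otimes I)C_1$ of $T$-depth one, where $C_1,C_2$ are Clifford circuits. They assume *full $T$-rank*, which means that measuring the $k$ qubits of $C_1|0^n\rangle$ that receive a $T$ gate would give uniform bits. Under this assumption they learn $U|0^n\rangle$ from $O(3^kn)$ copies. Their theorem is stated for the whole computational basis, but their algorithm queries only $|0^n\rangle$, which cannot distinguish $U$ from $U\cdot\mathrm{CNOT}$.

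States prepared with $O(\log n)$ $T$ gates at any depth were later shown to be efficiently learnable [3], [4]. Recently, Haug [5] and Aguilar, Jerbi, Eisert and Bittel [6] learned product states hidden by a Clifford circuit. This covers output states of full $T$-rank for all $k$. It also covers the Choi state of any $T$-depth one circuit, so such a circuit can be learned from $O(n^2)$ queries on halves of Bell pairs [5, Corollary 5]. Low's algorithm for the Clifford hierarchy [7] uses quantum inputs as well, together with queries to $U^\dagger$.

These results do not settle the case of classical queries. Without full $T$-rank, the $T$ gates act on linearly dependent bits, and an output need not be a hidden product state. No efficient method is known for learning such an output from its own copies. Our first result shows that all the outputs can nevertheless be learned together.

**Theorem 1 (Learning from classical inputs).**

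(a) *Fix $\ell\ge2$. Let $U=C_2DC_1$, where $C_1,C_2$ are Clifford circuits and $D$ is a diagonal gate in level $\ell$ of the Clifford hierarchy. A polynomial-time algorithm making classical queries finds, with probability $1-2^{-\Omega(n)}$, a circuit that agrees with $U$ on the computational basis.*

(b) *If $U$ has $T$-depth one, with any number of $T$ gates and any $T$-rank, then $O(n^2\log n)$ classical queries and polynomial time suffice, with success probability $1-O(1/n)$. The output has $T$-depth one, and it has the fewest $T$ gates among all $T$-depth one circuits that agree with $U$ on the computational basis.*

Part (a) includes every CNOT+$T$ circuit, of any depth, placed between two Clifford circuits. If the input $|+^n\rangle$ is also available, we recover the whole unitary (Corollary 16). Our second result determines the cost when inputs are unrestricted and may be chosen adaptively.

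**Theorem 2 (Learning from quantum inputs).** *A $T$-depth one circuit $U$ can be learned up to a global phase, as a $T$-depth one circuit, in polynomial time from $O(n)$ queries to $U$, with probability $1-2^{-\Omega(\sqrt n)}$. No query to $U^\dagger$ is needed. Every algorithm needs $\Omega(n)$ queries.*

The idea behind Theorem 1 is as follows. Some Pauli measurements on $U|v\rangle$ return a parity of $v$ with certainty. We prove that adding to $v$ any string that preserves all these parities changes the output by a fixed Pauli operator. Bell measurements on the outputs of *two different inputs* reveal this operator, although both states are still unknown. The two kinds of Pauli operators supply $n$ commuting generators, and in their eigenbasis the non-Clifford part is diagonal.

Several tools come from earlier work.

- Gheorghiu, Jacobs, Mehraban and Motamedi [8] solved Pauli isomorphism of two states by reduction to an abelian hidden subgroup problem. Identity (2) below plays that role here.
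- Sampling derivatives of a phase state in a known basis is due to Arunachalam, Bravyi, Dutt and Yoder [9], and Epperly, Lee and Surti [10] learn generalized phase states efficiently in a known basis. Lemma 13 is a standard sieve [11], [12], included for completeness.
- The matrices $B(x)$ below are slices of the signature tensor used in $T$-count optimization [13]. We decompose them in the spirit of simultaneous diagonalization [14].

| Target | Inputs | Queries |
|---|---|---|
| Output state of full $T$-rank | all-zero string | $O(3^kn)$ [1], $O(n^2)$ [5] |
| $T$-depth one, whole unitary | halves of Bell pairs | $O(n^2)$ [5] |
| $T$-depth one, whole unitary | arbitrary | $\Theta(n)$, Theorem 2 |
| $T$-depth one, on the computational basis | classical | $O(n^2\log n)$, Theorem 1 |
| Semi-Clifford of fixed level, on the computational basis | classical | $\mathrm{poly}(n)$, Theorem 1 |

*Table I. All running times are polynomial in $n$ and the number of queries.*

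Section II fixes notation and proves some basic lemmas. Section III proves Theorem 2. Section IV describes how the outputs on different classical inputs are related, and Section V turns this description into a proof of Theorem 1. Section VI lists open questions.

## II. Preliminaries

### A. Pauli operators and Bell measurements

For $p=(x,b)\in\mathbb F_2^{2n}$, let $\sigma_p\propto X^xZ^b$ be the corresponding tensor product of Pauli matrices. We call $x$ its $X$-part and put $Q(p)=x\cdot b$. The symplectic form $[p,q]=Q(p+q)+Q(p)+Q(q)$ vanishes exactly when $\sigma_p$ and $\sigma_q$ commute. A subspace $L$ is *isotropic* if $L\subseteq L^\perp$ and *Lagrangian* if $L=L^\perp$. We write $\overline{\mathrm{tr}}=2^{-n}\mathrm{tr}$ and $\omega=e^{i\pi/4}$.

We use three known facts.

- A Clifford circuit taking $n$ given independent commuting signed Pauli operators to $Z_1,\dots,Z_n$ can be found in polynomial time [15].
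- A stabilizer state with full support is a diagonal Clifford gate applied to $|+^n\rangle$ [16].
- A stabilizer state can be identified in polynomial time from $O(n)$ copies, with error probability at most $2^{-n}$ [2].

A Bell measurement uses the basis $(I\otimes\sigma_s)|\Phi\rangle$, where $|\Phi\rangle\propto\sum_u|u,u\rangle$.

**Lemma 3.** *The outcome $s$ of a Bell measurement on $|\psi\rangle\otimes|\psi'\rangle$ satisfies*

$$\mathbb E(-1)^{[s,p]+Q(p)}=\langle\psi|\sigma_p|\psi\rangle\langle\psi'|\sigma_p|\psi'\rangle,\tag{1}$$

$$\mathbb E(-1)^{Q(s)+[s,p]+Q(p)}=|\langle\psi|\sigma_p|\psi'\rangle|^2.\tag{2}$$

*Proof.* The Bell state $s$ has eigenvalue $(-1)^{[s,p]+Q(p)}$ under $\sigma_p\otimes\sigma_p$, which gives (1). It has eigenvalue $(-1)^{Q(s)}$ under the swap. Since $s+p$ is distributed as the outcome on $|\psi\rangle\otimes\sigma_p|\psi'\rangle$, we get (2). ∎

We apply these identities by *elimination*. Each sample gives an affine equation in $O(n)$ unknown bits. Correct assignments always satisfy it, and every other assignment violates it with probability at least a positive constant. By a union bound, the solutions of $O(n)$ sampled equations are exactly the correct assignments, except with probability $4^{-n}$.

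### B. Diagonal gates

For a diagonal unitary $D=\mathrm{diag}(d(u))$, define

$$\partial_xD=D^\dagger X^xDX^x=\mathrm{diag}\big(d(u+x)/d(u)\big).$$

Scalars have *degree* $0$, and $D$ has degree at most $\ell$ if every $\partial_xD$ has degree at most $\ell-1$. The gates of degree at most $\ell$ form a group, closed under affine substitutions in $u$. They are the diagonal gates in level $\ell$ of the Clifford hierarchy, so degrees $1$ and $2$ give the diagonal Pauli and Clifford gates.

By [17], such a gate has $d(u)\propto e^{2\pi i\theta(u)/2^\ell}$, where

$$\theta(u)=\sum_{1\le|I|\le\ell}2^{|I|-1}c_I\prod_{i\in I}u_i,\qquad c_I\in\mathbb Z.\tag{3}$$

The learner may use phase gates of any fixed order $2^m$.

Let $T_a$ multiply $|u\rangle$ by $\omega$ when $a\cdot u=1$. A *$T$ stage with axes $a_1,\dots,a_k$* is a diagonal Clifford gate times $T_{a_1}\cdots T_{a_k}$, where the $a_j$ are linearly independent. A linear change of variables is a CNOT circuit. Hence $U$ has $T$-depth one with $k$ $T$ gates exactly when $U=C_2DC_1$ for such a stage $D$. We allow $k=0$.

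If $D$ is a diagonal Clifford gate times any product of gates $T_{a_j}^{\pm1}$, differentiating each factor gives

$$\partial_u\partial_{u'}\partial_xD=(-1)^{u^{\mathsf T}B(x)u'}I,\qquad B(x)=\sum_j(a_j\cdot x)\,a_ja_j^{\mathsf T}.\tag{4}$$

The binary matrix $B(x)$ is the *slice* of $D$ along $x$. It is linear in $x$, and it vanishes exactly when $\partial_xD$ has degree at most $1$.

**Lemma 4.** *Write $u=(x,z)\in\mathbb F_2^r\times\mathbb F_2^{n-r}$. If $\partial_{e_i}D$ has degree at most $1$ for all $i\le r$, then $d(x,z)/d(0,z)$ defines a diagonal Clifford gate.*

*Proof.* We have $d(u+e_i)/d(u)=\lambda_i(-1)^{b_i\cdot u}$. Applying this twice shows that $\lambda_i^2=\pm1$. Switching on the bits of $x$ in order gives

$$\frac{d(x,z)}{d(0,z)}=\prod_{i\le r}\lambda_i^{x_i}(-1)^{x_i\,b_i\cdot(x_1,\dots,x_{i-1},0,\dots,0,z)},$$

which is a product of Clifford phase gates and CZ gates. ∎

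### C. Semi-Clifford gates

From now on $U=C_2D_0C_1$, where $D_0$ is diagonal of degree at most a fixed $\ell\ge2$. Gates of this form are called semi-Clifford [18]. Put $\gamma=4^{1-\ell}$.

Let $\mathcal G$ be the group of operators $C_1^\dagger X^xDC_1$, with $D$ diagonal of degree at most $\ell$. It contains every $\sigma_p$ and every $U^\dagger\sigma_pU$.

**Lemma 5.** *Let $G\in\mathcal G$. If $G$ is not scalar, then $|\overline{\mathrm{tr}}\,G|^2\le1-\gamma$. If $G$ is not diagonal, then $\mathbb E_v|\langle v|G|v\rangle|^2\le1-\gamma/4$.*

*Proof.* Since $X^xD$ is traceless for $x\ne0$, the first claim reduces to a nonscalar diagonal $D$. We use induction on $\ell$. For $\ell=1$ the trace is zero. In general, $|\overline{\mathrm{tr}}\,D|^2=\mathbb E_x\overline{\mathrm{tr}}\,\partial_xD$. The $x$ with $\partial_xD=I$ form a proper subspace. For every other $x$, the derivative is $-I$ or is nonscalar, so its normalized trace has real part at most $1-4^{2-\ell}/2$. The average is therefore at most $1-4^{1-\ell}$.

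For the second claim, $\mathbb E_v|\langle v|G|v\rangle|^2=\mathbb E_w\overline{\mathrm{tr}}(Z^wGZ^wG^\dagger)$. At least half of the $Z^w$ fail to commute with $G$. For these, the commutator is $-I$ or a nonscalar element of $\mathcal G$, so its normalized trace has real part at most $1-\gamma/2$. ∎

Define the subspace

$$\mathcal K=\mathcal K(U)=\{p:U^\dagger\sigma_pU\text{ is a Pauli operator}\}.$$

**Lemma 6.** *The space $\mathcal K$ contains a Lagrangian. Let $L\subseteq\mathcal K$ be any Lagrangian, and let $E$ be a Clifford circuit that diagonalizes $\sigma_p$ for all $p\in L$. Then $EU=DC$, with $C$ Clifford and $D$ diagonal of degree at most $\ell$. If $U$ has $T$-depth one with $k$ $T$ gates, then $D$ is a $T$ stage with $k$ axes.*

*Proof.* Absorbing $C_2$ into $E$, we may assume that $U=D_0C_1$. Then $(x,b)\in\mathcal K$ exactly when $\partial_xD_0$ has degree at most $1$. In particular, $\mathcal K$ contains the Lagrangian $x=0$.

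After a linear change of variables, the admissible $x$ form the span of $e_1,\dots,e_r$. By Lemma 4, we may move a Clifford factor into $C_1$ so that $D_0$ is a function of $Z_{r+1},\dots,Z_n$. The labels of these operators span $\mathcal K^\perp\subseteq L^\perp=L$. Thus $EZ_jE^\dagger=\pm Z^{a_j}$ for $j>r$, with independent $a_j$. So $D=ED_0E^\dagger$ arises from $D_0$ by an affine substitution.

For $D_0=I\otimes T^{\otimes k}$, no factor has to be moved. Each $T$ becomes $T_{a_j}$ or $\omega T_{a_j}^\dagger$, and the latter is $T_{a_j}$ times a diagonal Clifford gate. ∎

## III. Learning $T$-depth one circuits from quantum inputs

### A. Reduction to a $T$ stage

In the Choi state $(I\otimes U)|\Phi\rangle$, the operator $\sigma_q\otimes\sigma_p$ has expectation $\pm\overline{\mathrm{tr}}(\sigma_qU^\dagger\sigma_pU)$. For each Bell sample $s$ of two copies of this state, impose the equation $[s,(q,p)]=c$ on the unknowns $q,p$ and a bit $c$. By (1) and Lemma 5, elimination finds all pairs with $U^\dagger\sigma_pU=\pm\sigma_q$ from $O(n)$ queries.

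Choose a basis $p_1,\dots,p_n$ of a Lagrangian in $\mathcal K$. Find the corresponding signs by measuring $\sigma_{q_i}\otimes\sigma_{p_i}$ on the Choi state. Then construct Clifford circuits $E,E'$ with

$$E\sigma_{p_i}E^\dagger=Z_i,\qquad E'Z_iE'^\dagger=U^\dagger\sigma_{p_i}U.$$

The gate $D=EUE'$ commutes with every $Z_i$. By Lemma 6 it is a $T$ stage, and we can apply it with one query.

### B. Finding the axes

For a set $J$ of indices, let $G_J=\sum_{j\in J}a_ja_j^{\mathsf T}$. Since the axes are independent, its column space is $W_J=\mathrm{span}\{a_j:j\in J\}$. With $J(x)=\{j:a_j\cdot x=1\}$, we have $B(x)=G_{J(x)}$.

**Lemma 7.** *For any $x,u$, the vectors $B(x)u$ and $G_{\{1,\dots,k\}}u$ can be found with certainty from $16$ queries.*

*Proof.* Multiply the four gates $X^tDX^t$ for $t=0,x,u,x+u$. A factor $T_a$ of $D$ contributes $T_a^4=Z^a$ if $a\cdot x=a\cdot u=0$. Otherwise $a\cdot t$ takes each value twice, and the contribution is a scalar. A diagonal Clifford gate is, up to a phase, a product of squares $T_a^2$, so it also contributes a scalar. The product is therefore proportional to $Z^{m(x,u)}$, where

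$$m(x,u)=\sum_j(1+a_j\cdot x)(1+a_j\cdot u)a_j.$$

Apply it to $|+^n\rangle$ and measure in the $X$ basis to obtain $m(x,u)$. Finally,

$$B(x)u=m(x,u)+m(x,0)+m(0,u)+m(0,0),$$

and the last two terms sum to $G_{\{1,\dots,k\}}u$. ∎

A whole slice would cost $n$ such products. The next lemma shows that slices become cheaper as the axes are separated.

**Lemma 8.** *Suppose that the indices are partitioned into blocks of size at most $m$, and that $G_J$ is known for every block $J$. For any $x$, the matrices $G_{J\cap J(x)}$ for all blocks can be computed from $m$ products $B(x)u$.*

*Proof.* Choose a basis $f_{J,1},\dots,f_{J,|J|}$ of each $W_J$. These vectors are jointly independent, so they have a dual family $u_{J,t}$. Put $u_t=\sum_{J:|J|\ge t}u_{J,t}$ and $N_J=G_{J\cap J(x)}$.

The rows and columns of $N_J$ lie in $W_J$. Hence $B(x)u_t=\sum_JN_Ju_{J,t}$. The summands lie in independent known subspaces and can be separated. Then $N_J=\sum_t(N_Ju_{J,t})f_{J,t}^{\mathsf T}$. ∎

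> **Algorithm 1: Learning from quantum inputs**
>
> 1. Find $E,E'$ as in Section III-A, and let $D=EUE'$.
> 2. Find $G_{\{1,\dots,k\}}$ by Lemma 7. Start with one block.
> 3. Repeat $R=\lceil\sqrt n\rceil$ times: choose a uniform $x$, and use Lemma 8 to split every block $J$ into $J\cap J(x)$ and $J\setminus J(x)$. Discard empty blocks.
> 4. Read each axis from the diagonal of a matrix $G_{\{j\}}$.
> 5. Identify the diagonal Clifford gate $F=D\prod_jT_{a_j}^\dagger$ from copies of $F|+^n\rangle$.
> 6. Output $E^\dagger F\big(\prod_jT_{a_j}\big)E'^\dagger$.

*Proof of Theorem 2.* All steps other than Step 3 use $O(n)$ queries. In Step 3 the bits $a_j\cdot x$ are independent and uniform. So all blocks end as singletons, except with probability at most $k^22^{-R}$.

Let $m_t=\lceil6k/2^t\rceil+2R$. After $t<R$ rounds, the probability that some block has at least $m_t$ elements is at most

$$\binom{k}{m_t}2^{-t(m_t-1)}\le2^t\Big(\frac{ek}{m_t2^t}\Big)^{m_t}\le2^{t-m_t}\le2^{-R}.$$

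We abort if this happens. Step 3 then uses at most $\sum_{t<R}m_t\le12k+R+2R^2=O(n)$ products. The total failure probability is $2^{-\Omega(\sqrt n)}$.

The lower bound already holds for Clifford circuits [7]. With measurements deferred, the final states of a $q$-query algorithm are multilinear in $q$ copies of $U$, so they span a space of dimension at most $4^{nq}$. A uniformly random CZ circuit is therefore identified with probability at most $4^{nq}2^{-\binom n2}$. ∎

## IV. Characterizing the outputs on the computational basis

### A. Parities and Pauli shifts

Define

$$S=\{p:U^\dagger\sigma_pU=\pm Z^{w(p)}\text{ for some }w(p)\},\qquad S'=\{p:U^\dagger\sigma_pU\text{ is diagonal}\}.$$

Both spaces are isotropic, and $S=S'\cap\mathcal K$. For $p\in S$, measuring $\sigma_p$ on $U|v\rangle$ reveals the parity $w(p)\cdot v$. The changes of input that preserve these parities form the space

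$$\mathcal Y=\{y:w(p)\cdot y=0\text{ for all }p\in S\},\qquad r=\dim\mathcal Y=n-\dim S.$$

We say that $p$ *implements* $y$ if $\sigma_pU|v\rangle\propto U|v+y\rangle$ for every $v$. The labels that implement a given $y$, if there are any, form a coset of $S'$.

**Lemma 9.** *The space $L=S+\mathcal K^\perp$ is a Lagrangian contained in $\mathcal K$. Every $y\in\mathcal Y$ is implemented by an element of $L$, unique modulo $S$.*

*Proof.* Conjugation by $U^\dagger$ maps $\mathcal K$ isomorphically onto a subspace $\mathcal K'$ and preserves the symplectic form. Let $\pi(p)$ be the $X$-part of the image of $p$. Then $p$ implements $\pi(p)$, and $\ker\pi=S$.

By Lemma 6, both $\mathcal K$ and $\mathcal K'$ contain Lagrangians. Their radicals are therefore $\mathcal K^\perp$ and $\mathcal K'^\perp$, and the isomorphism maps one onto the other. The label of $Z^w$ lies in $\mathcal K'=(\mathcal K'^\perp)^\perp$ exactly when $w\cdot\pi(p)=0$ for all $p\in\mathcal K^\perp$. Hence $\pi(\mathcal K^\perp)=\mathcal Y$.

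The space $L$ is isotropic, because $S$ is isotropic and $\mathcal K^\perp$ is the radical of $\mathcal K$. Its dimension is $\dim S+\dim\mathcal Y=n$. ∎

Fix a basis $y_1,\dots,y_r$ of $\mathcal Y$. Classical queries determine a label implementing $y_i$ only modulo $S'$, which may be larger than $S$. The next lemma shows that any commuting choice is good enough.

**Lemma 10.** *Suppose that $p_i$ implements $y_i$ and that $[p_i,p_j]=0$ for all $i,j$. There is a Clifford circuit*

$$K=\prod_t\exp(i\pi\sigma_{g_t}/4),\qquad g_t\in S',$$

*such that $L'=S+\mathrm{span}\{p_i\}$ is a Lagrangian contained in $\mathcal K(KU)$. Moreover, $KU$ agrees with $U$ on the computational basis.*

*Proof.* Let $p_i^0\in L$ implement $y_i$. Define a linear map $\delta:L\to S'$ by $\delta(S)=0$ and $\delta(p_i^0)=p_i+p_i^0$. Then $L'=\{p+\delta(p):p\in L\}$. Both $L$ and $S'$ are orthogonal to $S$, so $L'$ is isotropic. Expanding $[p+\delta(p),q+\delta(q)]=0$ shows that

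$$\beta(p,q)=[\delta(p),q]$$

is a symmetric form on $L$.

Each functional $\beta(p,\cdot)$ lies in $\mathcal R=\{[g,\cdot]|_L:g\in S'\}$, so $\beta$ is a symmetric tensor in $\mathcal R\otimes\mathcal R$. Such a tensor is a sum of squares, since

$$f\otimes f'+f'\otimes f=(f+f')^{\otimes2}+f^{\otimes2}+f'^{\otimes2}.$$

Thus $\beta(p,q)=\sum_t[g_t,p][g_t,q]$ for some $g_t\in S'$. Use these to define $K$.

The $\sigma_{g_t}$ commute, so conjugation by $K$ sends $p$ to $p+\sum_t[g_t,p]g_t$. For $p\in L$, this differs from $p+\delta(p)$ by an element of $S'$ that is orthogonal to $L$. That element lies in $S'\cap L=S$. Since $K$ fixes $S$, it maps $L$ onto $L'$. It also maps $\mathcal K(U)$ onto $\mathcal K(KU)$.

Finally, every $U|v\rangle$ is an eigenvector of every $\sigma_{g_t}$, and hence of $K$. ∎

### B. A normal form

Choose a basis $q_1,\dots,q_{n-r}$ of $S$, with signs such that $U^\dagger(\pm\sigma_{q_l})U=Z^{w_l}$. With $p_i$ as in Lemma 10, let $E$ be a Clifford circuit taking $\sigma_{p_i}$ to $Z_i$ and $\pm\sigma_{q_l}$ to $Z_{r+l}$. Choose vectors $v_l$ dual to the $w_l$, and parametrize the inputs by

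$$v(\eta,z)=\sum_i\eta_iy_i+\sum_lz_lv_l.$$

Let $P$ be the CNOT circuit $|v(\eta,z)\rangle\mapsto|\eta,z\rangle$, and write $H_r=H^{\otimes r}\otimes I$.

**Lemma 11.** *There is a diagonal gate $D$ of degree at most $\ell$ such that*

$$EU|v(\eta,z)\rangle\propto DH_r|\eta,z\rangle\quad\text{for all }\eta,z.\tag{5}$$

*If $U$ has $T$-depth one with $k$ $T$ gates, then $D$ can be taken to be a $T$ stage with $k$ axes.*

*Proof.* Lemmas 6 and 10 give $EKU=D_1C$. The factor $K$ changes each output only by a phase, and $D_1$ commutes with all $Z_i$. Therefore

$$Z_{r+l}C|v\rangle=(-1)^{w_l\cdot v}C|v\rangle,\qquad Z_iC|v\rangle\propto C|v+y_i\rangle\quad(i\le r).$$

It follows that $C|0^n\rangle=|\phi\rangle|0^{n-r}\rangle$, where the stabilizer state $\phi$ satisfies $\langle\phi|Z^\eta|\phi\rangle=0$ for all $\eta\neq0$. Thus $\phi$ has full support, and its amplitudes are proportional to the entries $f(x)$ of a diagonal Clifford gate.

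The label of $CX^{v(0,z)}C^\dagger$ is linear in $z$. Its $X$-part is $(Az,z)$, and the first $r$ coordinates of its $Z$-part are $A'z$, for some matrices $A,A'$. Hence

$$C|v(\eta,z)\rangle\propto\sum_x(-1)^{\eta\cdot x}f(x+Az)(-1)^{x\cdot A'z}|x,z\rangle.$$

The last two factors define a diagonal Clifford gate $D_2$. Take $D=D_1D_2$. ∎

## V. Learning quantum circuits from classical inputs

### A. Finding the normal form

**Lemma 12.** *Valid choices of $r$, $E$ and $P$ can be found in polynomial time from $O(n^2)$ classical queries, with probability $1-2^{-\Omega(n)}$.*

*Proof.* First we find $S$. Choose independent uniform $v,v'$, and perform a Bell measurement on $U|v\rangle\otimes U|v'\rangle$. Impose on the unknowns $(p,w,c)$ the equation

$$[s,p]+w\cdot(v+v')+c=0.$$

By (1), the expectation of $-1$ raised to the left side is

$$(-1)^{c+Q(p)}\big(\overline{\mathrm{tr}}(Z^wU^\dagger\sigma_pU)\big)^2.$$

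The trace is real. The expression equals $1$ if $U^\dagger\sigma_pU=\pm Z^w$ and $c=Q(p)$, and by Lemma 5 it is at most $1-\gamma$ otherwise. Elimination therefore gives $S$, the map $w$, and $\mathcal Y$. We obtain the signs by measuring each $\sigma_{q_l}$ on $U|0^n\rangle$.

Next fix $y_i$. Choose a uniform $v$, and perform a Bell measurement on $U|v\rangle\otimes U|v+y_i\rangle$. Impose on the unknowns $(p,c)$ the equation

$$Q(s)+[s,p]+c=0.$$

By (2), the corresponding expectation is

$$(-1)^{c+Q(p)}\,\mathbb E_v|\langle v|U^\dagger\sigma_pUX^{y_i}|v\rangle|^2.$$

It equals $1$ if $p$ implements $y_i$ and $c=Q(p)$, and by Lemma 5 it is at most $1-\gamma/4$ otherwise. So $O(n)$ queries give the coset $\tilde p_i+S'$ of labels that implement $y_i$. This coset is nonempty by Lemma 9.

It remains to choose commuting representatives $p_i=\tilde p_i+g_i$ with $g_i\in S'$. Since $S'$ is isotropic, the conditions

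$$[\tilde p_i,\tilde p_j]+[g_i,\tilde p_j]+[\tilde p_i,g_j]=0$$

are linear in the $g_i$. They have a solution by Lemma 9. ∎

### B. Learning the phases

Let $\mathcal X=\mathrm{span}\{e_1,\dots,e_r\}$, and fix a nonzero $x\in\mathcal X$. Query $v(0,z)$ for a uniform $z$ and apply $E$. Measure which pair $\{u,u+x\}$ the state occupies, and designate a random member of the pair as $u$. By (5), this gives a uniform $u\in\mathbb F_2^n$ together with the qubit

$$\frac1{\sqrt2}\Big(|0\rangle+\frac{d(u+x)}{d(u)}|1\rangle\Big).\tag{6}$$

In general, we call a uniform $u$ together with $(|0\rangle+f(u)|1\rangle)/\sqrt2$ a *sample of $f$*.

**Lemma 13.** *Fix $m$, and let $\theta$ be a multilinear integer polynomial of degree at most $m$. From samples of $e^{2\pi i\theta/2^m}$, one can find $\theta$ modulo $2^m$ in polynomial time, with probability $1-2^{-\Omega(n)}$.*

*Proof.* View $\theta$ as its coefficient vector in $\mathbb Z_{2^m}^N$, where $N=O(n^m)$. Say that a qubit has *label* $\lambda$ if its relative phase is $e^{2\pi i\theta\cdot\lambda/2^m}$. The label of a sample is the vector of monomials at $u$. A CNOT and a measurement combine labels $\lambda,\lambda'$ into $\lambda\pm\lambda'$, with a known uniform sign.

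Start from $|+\rangle$, which has label $0$. Process $O(N)$ samples, combining each with the current qubit with probability $1/2$. A nonzero multilinear polynomial of degree at most $m$ over $\mathbb Z_{2^m}$ is nonzero on at least a $2^{-m}$ fraction of the cube. So the nontrivial Fourier coefficients of one step of this walk lie in $[0,1-\Omega_m(1)]$. The final label is thus $2^{-\Omega(N)}$-close to uniform, and we treat it as uniform.

Given $N+1$ independent labels uniform in $2^j\mathbb Z_{2^m}^N$, find a nonempty subset whose sum vanishes modulo $2^{j+1}$, and combine it. The higher bits played no part in the choice, so the result is uniform in $2^{j+1}\mathbb Z_{2^m}^N$. After $m-1$ such levels, an $X$ measurement gives a uniform linear equation for $\theta$ modulo $2$. Solve $O(N)$ of these equations, subtract the solution with phase gates, and repeat with modulus $2^{m-1}$. ∎

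For $T$ stages we need a more economical procedure. It extracts many equations from one batch of qubits by measuring commuting operators with overlapping supports.

**Lemma 14.** *Let $\theta:\mathbb F_2^n\to\mathbb Z_8$ be such that $\mathrm{diag}(\omega^{\theta(u)})$ is Clifford. From $O(n^2)$ samples of $\omega^\theta$, one can find $\theta$ in polynomial time, with probability $1-2^{-\Omega(n)}$.*

*Proof.* By (3), the parity of $\theta$ is constant. Suppose first that it is even, and put $\tilde u=(1,u)$. Then

$$\omega^{\theta(u)}=i^{\,c\cdot\tilde u}(-1)^{h(u)},$$

where $c\in\mathbb F_2^{n+1}$, the exponent $c\cdot\tilde u$ is read in $\{0,1\}$, and $h$ is a Boolean polynomial of degree at most $2$. We find $c$ first.

*The measurement.* Put $R=(n+1)^2+3n(n+1)$, and take $M=4(R+6n)$ samples, at points $u_1,\dots,u_M$. Choose $\alpha^1,\dots,\alpha^{3n}\in\mathbb F_2^M$ in turn, each uniformly among the solutions $\alpha$ of

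$$\sum_i\alpha_i\tilde u_i\tilde u_i^{\mathsf T}=0,\qquad\sum_i\alpha_i\alpha'_i\tilde u_i=0\ \text{ for every earlier }\alpha'.\tag{7}$$

These are at most $R$ linear conditions. The first also implies the second with $\alpha'=\alpha$.

For $e\in\mathbb F_2^{n+1}$, let $t_e=(e\cdot\tilde u_i)_{i\le M}$. Writing $*$ for the entrywise product and $|\cdot|$ for the Hamming weight, define

$$P_{\alpha,e}=i^{|\alpha*t_e|}Z^{\alpha*t_e}.$$

By the first condition in (7), $|\alpha*t_e*t_{e'}|$ is even for all $e,e'$. Hence $P_{\alpha,e}$ is Hermitian and $P_{\alpha,e}P_{\alpha,e'}=P_{\alpha,e+e'}$. By the second condition, all the operators $X^\alpha$ and $P_{\alpha',e}$ commute as $\alpha,\alpha'$ range over the chosen vectors.

Measure them, with $e$ ranging over a basis. Write the resulting eigenvalues of $X^\alpha$ and $P_{\alpha,e}$ as $(-1)^{\xi_\alpha}$ and $(-1)^{e\cdot\zeta_\alpha}$.

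*The equations.* Qubit $i$ is stabilized by $(-1)^{h(u_i)}X$ if $c\cdot\tilde u_i=0$, and by $(-1)^{h(u_i)}Y$ otherwise. By (7), $\sum_i\alpha_ih(u_i)=0$. The product of these stabilizers over the support of $\alpha$ is therefore $X^\alpha P_{\alpha,c}$. Thus $\xi_\alpha=c\cdot\zeta_\alpha$ with certainty.

*Uniqueness.* Fix $e\ne0$. By Hoeffding's inequality, $|t_e|\ge M/4$ except with probability $\exp(-M/8)$. In that case each vector $\alpha^j*t_e$, given the earlier choices, is uniform in a space of dimension at least $M/4-R=6n$. These $3n$ vectors are then linearly independent, except with probability at most $2^{-3n}$.

The qubits are uniform in the $Z$ basis. So when the vectors are independent, the bits $e\cdot\zeta_\alpha$ are independent and uniform, and they all vanish with probability $2^{-3n}$. A union bound over $e$ shows that the equations determine $c$, except with probability $O(4^{-n})$.

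*Completion.* Knowing $c$, measure fresh samples in the $X$ or $Y$ basis to obtain values of $h$. A nonzero quadratic polynomial is nonzero on at least a quarter of the cube, so $O(n^2)$ values determine $h$ by linear algebra.

Since the parity of $\theta$ is unknown, we run the procedure twice, once with $T^\dagger$ applied to every sample. We test each candidate on $O(n)$ fresh samples. A candidate of the wrong parity fails each test with probability at least $\sin^2(\pi/8)$. ∎

### C. Recovering the $T$ gates

Without full $T$-rank, the restrictions of the axes to $\mathcal X$ may be dependent, repeated or zero. We handle this with Lempel's theorem [19]: a symmetric binary matrix of rank $m$ with nonzero diagonal is a sum of $m$ matrices $aa^{\mathsf T}$, and such a sum can be found in polynomial time.

**Lemma 15.** *Let $D$ be a $T$ stage with $k$ axes. From its slices along $t=\lceil3\log_2n\rceil$ uniform directions in $\mathcal X$, one can compute in polynomial time, with probability $1-O(1/n)$, a $T$ stage $\hat D$ with at most $k$ axes that has the same slice as $D$ along every $x\in\mathcal X$.*

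*Proof.* Let $\mathcal X_0$ be the span of the directions. It has $O(n^3)$ elements, and we know $B(x)$ on all of them. Consider the restrictions of the axes to $\mathcal X$, together with the zero functional. Except with probability at most $n^22^{-t}$, distinct ones remain distinct on $\mathcal X_0$. Assume this.

For a nonzero functional $\lambda$ on $\mathcal X_0$, let $J_\lambda$ index the axes that restrict to $\lambda$. By independence of the axes,

$$W_{J_\lambda}=\bigcap_{x\in\mathcal X_0:\ \lambda(x)=1}\operatorname{im}B(x).$$

So we can compute all these spaces. We also have $B(x)=\sum_{\lambda:\lambda(x)=1}G_{J_\lambda}$ for $x\in\mathcal X_0$. Decomposing columns along the independent spaces $W_{J_\lambda}$ yields every $G_{J_\lambda}$.

Fix a nonempty class $J=J_\lambda$. The diagonal of $G_J$ is $\sum_{j\in J}a_j\ne0$. Lempel's theorem gives $G_J=\sum_{j\in J}\hat a_j\hat a_j^{\mathsf T}$, where the $\hat a_j$ necessarily form a basis of $W_J$.

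The axes in $J$ have a common restriction $\mu$ to $\mathcal X$. For $x\in\mathcal X$,

$$\sum_{j\in J}(\hat a_j\cdot x)\hat a_j=G_Jx=\mu(x)\operatorname{diag}(G_J)=\mu(x)\sum_{j\in J}\hat a_j.$$

Hence every $\hat a_j$ in the class also restricts to $\mu$. The $\hat a_j$ from all classes are independent, and $\hat D=\prod_jT_{\hat a_j}$ has the required slices. ∎

> **Algorithm 2: Learning a $T$-depth one circuit from classical inputs**
>
> 1. Find $r,E,P$ by Lemma 12.
> 2. For $\lceil3\log_2n\rceil$ uniform $x\in\mathcal X$, learn $\partial_xD$ from the samples (6) by Lemma 14, and compute $B(x)$ from (4).
> 3. Compute $\hat D$ by Lemma 15.
> 4. Learn a diagonal Clifford gate $F$ such that $\hat D^\dagger EU|v(\eta,z)\rangle\propto FH_r|\eta,z\rangle$.
> 5. Output $\hat U=E^\dagger\hat DFH_rP$.

*Proof of Theorem 1.* (a) Apply Lemma 12. Then learn $\partial_{e_i}D$ for all $i\le r$ from the samples (6), using Lemma 13. Multiplying derivatives along a path evaluates $\hat d(x,z)=d(x,z)/d(0,z)$ at any point. This function has the form (3), so its coefficients can be interpolated from the points of weight at most $\ell$. They give a circuit for $\hat D=\mathrm{diag}(\hat d)$ with $O(n^\ell)$ controlled phase gates. By (5), $\hat U=E^\dagger\hat DH_rP$ agrees with $U$ on the computational basis.

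(b) By Lemma 11, $D$ is a $T$ stage. Steps 1–3 of Algorithm 2 therefore succeed with probability $1-O(1/n)$, and they use $O(n^2\log n)$ queries.

The slices of $\hat D^\dagger D$ vanish on $\mathcal X$. By Lemma 4, this gate is a function of $z$ times a diagonal Clifford gate $F$ whose entries equal $1$ at $x=0$. The entries of $F$ thus have the form $f(x)(-1)^{x\cdot Az}$ for some matrix $A$. We learn $f$ from $O(n)$ copies of the stabilizer state $\hat D^\dagger EU|0^n\rangle$. To obtain column $l$ of $A$, we query $v(0,e_l)$, apply $\hat D^\dagger E$, undo $f$, and measure the first $r$ qubits in the $X$ basis. This completes Step 4.

The output agrees with $U$ on the computational basis and has $T$-depth one with at most $k$ $T$ gates. Now let $U'$ be a $T$-depth one circuit that agrees with $U$ and has the fewest $T$ gates. The algorithm behaves identically on $U$ and $U'$. Applying the analysis to $U'$ proves minimality. ∎

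**Corollary 16.** *If the learner may also request $U|+^n\rangle$, then every $U$ as in Theorem 1(a) can be learned up to a global phase in polynomial time.*

*Proof.* Take $\hat U$ from part (a). In the proof of Lemma 11, $C=D_2H_rPD_3$ for some diagonal Clifford gate $D_3$. With $D_4=\mathrm{diag}(d(0,z))$, we obtain

$$\hat U^\dagger U=(P^\dagger D_4P)\,D_3\,(U^\dagger KU)^\dagger.$$

Each $U^\dagger\sigma_{g_t}U$ is a diagonal involution in level $\ell-1$. Its entries are therefore $(-1)^{f_t(v)}$ for an integer polynomial $f_t$ of degree less than $\ell$. The corresponding factor of $U^\dagger KU$ has entries $\omega\,i^{-f_t(v)^2}$.

Thus $\hat U^\dagger U$ is diagonal and, up to a scalar, has the form required by Lemma 13 with $m=2\ell$. Copies of $\hat U^\dagger U|+^n\rangle$ provide the samples (6) in all $n$ coordinate directions. We learn these derivatives and interpolate as before. ∎

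**Example.** Let $U=(T\otimes T)\,\mathrm{CNOT}\,(H\otimes I)$, which does not have full $T$-rank. Its outputs are

$$U|\eta,0\rangle\propto|00\rangle+(-1)^\eta i|11\rangle,\qquad U|\eta,1\rangle\propto|01\rangle+(-1)^\eta|10\rangle.$$

Measuring $ZZ$ reveals the second input bit, and $ZI$ implements a flip of the first. We may take $E=\mathrm{CNOT}$ and $D=T_{(1,0)}T_{(1,1)}$. The two axes form one class, with

$$G_J=\begin{pmatrix}0&1\\1&1\end{pmatrix}.$$

This matrix has rank two, and Algorithm 2 returns two $T$ gates, although every individual output is a stabilizer state.

## VI. Discussions

Neither the number of $T$ gates nor the $T$-rank is an obstacle to learning a $T$-depth one circuit on the computational basis. Classical inputs suffice because the relations between different outputs can be found before any one output has been learned. With quantum inputs, a layer of $T$ gates increases the optimal query complexity of Clifford learning by at most a constant factor.

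We do not claim that $O(n^2\log n)$ is optimal for classical queries. Counting CNOT circuits gives a lower bound of only $\Omega(n)$. Lemma 12 obtains one equation per Bell measurement, so a subquadratic algorithm would need a different way to find the Pauli shifts.

Our algorithm also relies on choosing its inputs, since it needs pairs that differ by an element of $\mathcal Y$. Such pairs are rare among random inputs when $n-r$ is large. It remains open whether $T$-depth one circuits can be learned efficiently from uniformly random examples $(v,U|v\rangle)$, and whether an output of arbitrary $T$-rank can be learned efficiently from its own copies alone.

## References

[1] C.-Y. Lai and H.-C. Cheng, "Learning quantum circuits of some $T$ gates," *IEEE Trans. Inf. Theory* 68, 3951 (2022).

[2] A. Montanaro, "Learning stabilizer states by Bell sampling," arXiv:1707.04012.

[3] S. Grewal, V. Iyer, W. Kretschmer, and D. Liang, "Efficient learning of quantum states prepared with few non-Clifford gates," *Quantum* 9, 1907 (2025).

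[4] L. Leone, S. F. E. Oliviero, and A. Hamma, "Learning t-doped stabilizer states," *Quantum* 8, 1361 (2024).

[5] T. Haug, "Efficient learning of Clifford-scrambled product states," arXiv:2609.27128.

[6] G. Aguilar, S. Jerbi, J. Eisert, and L. Bittel, "Efficient learning of Clifford disentanglers and typical $t$-doped unitaries with exponentially more $T$ gates," arXiv:2609.27565.

[7] R. A. Low, "Learning and testing algorithms for the Clifford group," *Phys. Rev. A* 80, 052314 (2009).

[8] A. Gheorghiu, D. Jacobs, S. Mehraban, and A. Motamedi, "Quantum state isomorphism problems for groups," arXiv:2605.12615.

[9] S. Arunachalam, S. Bravyi, A. Dutt, and T. J. Yoder, "Optimal algorithms for learning quantum phase states," *Proc. TQC* (2023).

[10] A. Epperly, G. Lee, and S. Surti, "Learning non-Abelian symmetries: from non-Pauli stabilizers to many-body dynamics," arXiv:2612.00431.

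[11] G. Kuperberg, "A subexponential-time quantum algorithm for the dihedral hidden subgroup problem," *SIAM J. Comput.* 35, 170 (2005).

[12] X. Bonnetain and M. Naya-Plasencia, "Hidden shift quantum cryptanalysis and implications," *Proc. ASIACRYPT* (2018).

[13] L. E. Heyfron and E. T. Campbell, "An efficient quantum compiler that reduces $T$ count," *Quantum Sci. Technol.* 4, 015004 (2019).

[14] S. E. Leurgans, R. T. Ross, and R. B. Abel, "A decomposition for three-way arrays," *SIAM J. Matrix Anal. Appl.* 14, 1064 (1993).

[15] S. Aaronson and D. Gottesman, "Improved simulation of stabilizer circuits," *Phys. Rev. A* 70, 052328 (2004).

[16] J. Dehaene and B. De Moor, "Clifford group, stabilizer states, and linear and quadratic operations over GF(2)," *Phys. Rev. A* 68, 042318 (2003).

[17] S. X. Cui, D. Gottesman, and A. Krishna, "Diagonal gates in the Clifford hierarchy," *Phys. Rev. A* 95, 012329 (2017).

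[18] B. Zeng, X. Chen, and I. L. Chuang, "Semi-Clifford operations, structure of $C_k$ hierarchy, and gate complexity for fault-tolerant quantum computation," *Phys. Rev. A* 77, 042313 (2008).

[19] A. Lempel, "Matrix factorization over GF(2) and trace-orthogonal bases of GF($2^n$)," *SIAM J. Comput.* 4, 175 (1975).
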